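# Query-Optimal Quantum Natural Policy Gradient without Fisher Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free quantum reinforcement learning with general smooth policy parameterization. The Quantum Natural Policy Gradient algorithm of Xu and Aggarwal uses $\tilde O(\epsilon^{-1.5})$ oracle queries under a uniform Fisher non-degeneracy assumption, which fails even for softmax policies. We remove that assumption and lower the complexity to $\tilde O(\epsilon^{-1})$. Under compatible function approximation and a coverage condition on the optimal policy alone, our algorithm finds an $\epsilon$-optimal policy, up to approximation error, with $\tilde O(d/\epsilon)$ queries for $d$ parameters. We prove that $\Omega(d/\epsilon)$ quantum queries are necessary, and that classical algorithms need $\Omega(d/\epsilon^2)$. A polynomial-time version of the algorithm uses $\tilde O(d^3/\epsilon)$ queries.

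## 1 Introduction

Policy gradient methods handle large Markov Decision Processes (MDPs) by searching over a parameterized family of policies. Classical methods reach global accuracy $\epsilon$, up to approximation error, with $\tilde O(\epsilon^{-2})$ samples (Fatkhullin et al., 2023; Mondal and Aggarwal, 2024). Xu and Aggarwal (2025) showed that quantum access to the MDP reduces this to $\tilde O(\epsilon^{-1.5})$, using a quantum version of Natural Policy Gradient (NPG). We know of no better published quantum bound for general parameterizations.

That result leaves two gaps. First, it falls short of the quadratic speedup available for mean estimation. Second, it assumes that the Fisher matrix is uniformly non-degenerate. Naskar et al. (2026, Corollary 3.6) recently proved that this assumption, imposed at every parameter together with bounded scores and the usual transfer-error bound, already puts *every* policy in the class within the approximation error of the optimum. They gave a classical $\tilde O(\epsilon^{-2})$ algorithm that avoids it. This paper closes both gaps: we obtain the full quadratic speedup with no eigenvalue condition and no gradient domination.

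### 1.1 Challenges and Approach

Without non-degeneracy, the standard analysis of NPG takes order $\epsilon^{-2}$ updates, and the regression features change at each one. A budget of $\tilde O(\epsilon^{-1})$ allows far less than one query per update. Quantum estimates must therefore be reused for features and policies that are unknown when the estimates are made. We do this in three steps.

First, a near-optimal policy has a small advantage on the actions it takes, although classical rollouts estimate this advantage with constant noise. We build a quantum estimator of polylogarithmic expected cost whose expected *magnitude* is proportional to the quantity it estimates. Its outputs are classical labels, so they can be reused with any features.

Second, we run all policies on the same random trajectory trees. A label is corrected only when its trajectories change, and the expected size of a correction is controlled by the optimality gaps of the two policies.

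Third, the total variation distance travelled by the policy is bounded by the algorithm's own regret and regression error. It is polylogarithmic in $1/\epsilon$, even though the parameter may travel a distance of order $1/\epsilon$. A typical label is therefore corrected only polylogarithmically often.

### 1.2 Contributions

- We give a quantum NPG algorithm with $\tilde O(d/\epsilon)$ queries that needs no Fisher non-degeneracy, and a polynomial-time version with $\tilde O(d^3/\epsilon)$ queries (Theorem 1).
- Our analysis also covers the hypotheses of Xu and Aggarwal, where it gives $\tilde O(\epsilon^{-1})$ queries. The approximation error is multiplied by $1+c$, for any fixed $c>0$.
- We show that $d/\epsilon$ is optimal up to logarithms, and that the speedup in $\epsilon$ over classical algorithms is quadratic (Theorem 2).

### 1.3 Related Work and Preliminaries

**Quantum Mean Estimation:** Our only quantum primitive is scalar amplitude estimation, with the success probability amplified by taking medians.

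**Lemma 1** (Brassard et al., 2002; Montanaro, 2015). *Let $X\in[-1,1]$ be obtained by applying a unitary $\mathcal U$ to $|0\rangle$ and measuring. For $\alpha,\delta\in(0,1/2]$, one can compute $\hat\mu\in[-1,1]$ with $\Pr[|\hat\mu-\mathbb EX|>\alpha]\le\delta$ using $O(\alpha^{-1}\log(1/\delta))$ applications of $\mathcal U$ and $\mathcal U^{-1}$.*

Sidford and Zhang (2023) debias quantum estimators by randomized telescoping, as in Rhee and Glynn (2015). Our estimator adds a threshold to that construction. Its effect resembles that of quantum Bernoulli factories (Dale et al., 2015).

**Quantum Reinforcement Learning:** The rate $1/\epsilon$ is known for tabular MDPs (Wang et al., 2021; Doriguello, 2026), and logarithmic regret is known for tabular and linear mixture MDPs (Zhong et al., 2024). Jerbi et al. (2023) speed up the estimation of a single policy gradient. The closest work is Xu and Aggarwal (2025), whose oracle model we use.

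**Classical Tools:** We use the NPG regret lemma and exploratory sampling of Agarwal et al. (2021). Like Naskar et al. (2026), we need only a one-sided transfer error. Their hypotheses and ours are not nested: they bound the eigenvalues of the exploratory regression, whereas we bound its residual and assume coverage. We also borrow the following ideas:

- reusable trajectory trees (Kearns et al., 1999; Ng and Jordan, 2000);
- coupling by exponential clocks (see Angel and Spinka, 2019);
- dyadic aggregation (Dwork et al., 2010);
- minimum-distance estimation (Yatracos, 1985);
- the fixed-point iteration for Lewis weights (Cohen and Peng, 2015).

## 2 Formulation

### 2.1 MDP Formulation

Let $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ be a finite MDP with rewards in $[0,1]$, and put $H=1/(1-\gamma)$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are positive and have scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

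A *start* $z$ is either a state or a state–action pair. We write $V_\theta(z)$ for the value or $Q$-value of $\pi_\theta$ at $z$, and $V^*(z)$ for that of an optimal policy $\pi^*$. The objective is $J_\rho(\theta)=\mathbb E_{s\sim\rho}V_\theta(s)$, and $J^*_\rho=\mathbb E_{s\sim\rho}V^*(s)$. The normalized discounted occupancies of states and of pairs are $d^\pi_\rho$ and $\nu^\pi_\rho$, and $\nu^*=\nu_\rho^{\pi^*}$. Define

$$Y_\theta(s,a)=H\big(V_\theta(s,a)-V_\theta(s)\big),\qquad f_{\theta,w}=w^\top\psi_\theta,\qquad \Delta(\theta)=J_\rho^*-J_\rho(\theta).$$

Then $|Y_\theta|\le H^2$. The performance difference lemma (Kakade and Langford, 2002) states that $\Delta(\theta)=\mathbb E_{\nu^*}Y_\theta$.

NPG moves in a direction $w$ for which $f_{\theta,w}$ approximates $Y_\theta$. We measure the fit under

$$\nu_\theta=(1-p)\,\nu_\rho^{\pi_\theta}+p\,\nu_{\rm ex},\qquad \|g\|_\theta=\mathbb E_{\nu_\theta}|g|.$$

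Here $p\in[0,1/2]$, and $\nu_{\rm ex}$ is an exploration distribution on $\mathcal S\times\mathcal A$ such that, for all $s$,

$$p\sum_a\nu_{\rm ex}(s,a)\le\rho(s),\qquad p\sum_{x\in\mathcal S\times\mathcal A}\nu_{\rm ex}(x)P(s|x)\le\rho(s).\tag{1}$$

The on-policy setting is $p=0$. For any target distribution $\rho_0$ and any $\nu_{\rm ex}$, condition (1) holds with $p=1/3$ if $\rho$ is the average of $\rho_0$, the state marginal of $\nu_{\rm ex}$, and its next-state law. The gap under $\rho_0$ is then at most $3\Delta(\theta)$, and the assumptions below refer to this enlarged $\rho$.

Distributions on pairs are treated as vectors, with unit vectors $\mathbf 1_x$ and $\ell_1$ norm $|\cdot|_1$. Products such as $Y_\theta\nu_\theta$ are pointwise.

### 2.2 Quantum Access to an MDP

As in Xu and Aggarwal (2025), a query is one use of one of the following unitaries or its inverse:

$$\mathcal U_P|s,a,0\rangle=\sum_{s'}\sqrt{P(s'|s,a)}\,|s,a,s'\rangle,\qquad \mathcal U_\rho|0\rangle=\sum_s\sqrt{\rho(s)}\,|s\rangle,$$

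$$\Pi|\theta,s,0\rangle=\sum_a\sqrt{\pi_\theta(a|s)}\,|\theta,s,a\rangle .$$

When $p>0$, there is a similar oracle for $\nu_{\rm ex}$. Our algorithm also works if the oracles leave extra garbage registers.

Measuring after a query gives a classical sample. Alternating $\Pi$ and $\mathcal U_P$ prepares a length-$N$ trajectory from any start with $O(N)$ queries. Again following that paper, $r$, $\pi_\theta$ and $\psi_\theta$ are known functions, and arithmetic is exact.

## 3 Proposed Algorithm

The algorithm has a quantum *outer loop*, which maintains a labelled sample, and a classical *inner loop*, which updates the policy and makes no queries. It uses bounds $W\ge1$ and $M\ge H^2$, and a logarithmically large integer $L$. Put

$$\iota=2^{-L},\qquad N=\lceil LH\rceil,\qquad \Omega_\theta=\{w:\|w\|\le W,\ \|f_{\theta,w}\|_\infty\le M\}.$$

**Sparse estimates.** Every quantity we estimate has the form $y=H(V_{\theta'}(z')-V_\theta(z))-y_0$, where $y_0$ is known and $|y_0|\le2M$. Replace the two values by $N$-step discounted returns and divide by $3M$. This gives a random variable $X\in[-1,1]$ that costs $O(N)$ queries. The estimate $\mathrm{Sp}[y]$ is computed as follows.

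1. Pick $j\in\{1,\dots,L\}$ with probability $2^{-j}$. With the remaining probability, return $0$.
2. For $i\in\{j-1,j\}$, obtain $\hat\mu_i$ from Lemma 1 with $\alpha=2^{-i-1}$ and $\delta=\iota$. Set $\mu_i=\hat\mu_i$ if $|\hat\mu_i|>2^{-i}$, and $\mu_i=0$ otherwise.
3. Clip $2^j(\mu_j-\mu_{j-1})$ to $[-5,5]$, and return $3M$ times the result.

**Trees.** A *tree* has a depth $\ell$ with $\Pr[\ell\ge h]=\gamma^h$. For every finite history ending in a state $s$, and every action $a$, it also holds an $\mathrm{Exp}(1)$ clock and a successor drawn from $P(\cdot|s,a)$. All these variables are independent. They are sampled when first needed and then stored.

To *run* $\pi_\theta$ on a tree from a start $z$, choose at each history the action $a$ that minimizes its clock divided by $\pi_\theta(a|s)$, and move to the stored successor. If $z$ is a pair, it prescribes the first action. The run stops at $(s_\ell,a_\ell)$.

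**Scenarios.** A *scenario* assigns to every $\theta$ a point $x(\theta)\sim\nu_\theta$. With probability $p$, the scenario is exploratory, and the point is one fixed draw from $\nu_{\rm ex}$. Otherwise it is the last pair of the run of $\pi_\theta$ on a first tree, from one fixed draw $s_0\sim\rho$.

Each scenario has an independent second tree. If $x(\theta)=(s,a)$, we run $\pi_\theta$ on it from both starts $(s,a)$ and $s$. These two or three runs form the *record* at $\theta$. Let $q(\theta,\theta')$ be the probability that the records at $\theta$ and $\theta'$ differ. Note that $q$ satisfies the triangle inequality.

**Labels.** Fix a scenario and write $x=x(\theta)$ and $x'=x(\theta')$. For a known function $f$ with $\|f\|_\infty\le2M$, set

$$\mathrm{Base}(\theta,f)=\big(f(x)+\mathrm{Sp}[Y_\theta(x)-f(x)]\big)\mathbf 1_x .$$

The correction from $\theta$ to $\theta'$ is

$$\mathrm{Link}(\theta,\theta')=\begin{cases}\mathrm{Sp}[Y_{\theta'}(x')]\,\mathbf 1_{x'}-\mathrm{Sp}[Y_\theta(x)]\,\mathbf 1_x,&x\ne x',\\ (Z_{(s,a)}-Z_s)\,\mathbf 1_x,&x=x'=(s,a).\end{cases}$$

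Here $Z_z=0$ if the runs of $\pi_\theta$ and $\pi_{\theta'}$ from $z$ on the second tree coincide. Otherwise they first differ by choosing actions $\bar a\neq\bar a'$ at some state $\bar s$, and

$$Z_z=\mathrm{Sp}\big[H\big(V_{\theta'}(\bar s,\bar a')-V_\theta(\bar s,\bar a)\big)\big].$$

If the record at $\theta$ is already stored and equals the record at $\theta'$, the link is zero and costs no queries.

---

**Algorithm 1: Coupled Quantum Natural Policy Gradient**

**Input:** $\theta_0$, integers $n,K,I,L$, a step size $\eta$, and a test rule.

1. Create $n$ independent scenarios. Round $k$ consists of the steps $kI\le t<(k+1)I$. In round $0$, set $w_t=0$ and $\theta_{t+1}=\theta_0$.
2. For $k=1,\dots,K-1$ (outer loop):
   - For each $j\ge0$ such that $2^j$ divides $k$, in decreasing order, create the node $(j,b)$ with $b=k/2^j$. Draw its *anchor* $u$ uniformly from the steps of rounds $(b-1)2^j,\dots,b2^j-1$.
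     - If $b=1$, store $\mathrm{Base}(\theta_u,f_{\theta_u,w_u})$ in every scenario.
     - If $b>1$, store $\mathrm{Link}(\theta_{u'},\theta_u)$ in every scenario, where $u'$ is the anchor of the parent node $(j+1,\lfloor b/2\rfloor)$.
   - The *chain* of round $k$ consists of the nodes $(j,\lfloor k/2^j\rfloor)$ for $j=\lfloor\log_2k\rfloor,\dots,0$. In scenario $i$, let $\Lambda_i$ be the sum of the vectors stored on the chain, and let $x_i$ be the point at the anchor of $(0,k)$. Define
   $$T_k(\phi,f)=\frac1n\sum_{i=1}^n\big(\langle\phi,\Lambda_i\rangle-\phi(x_i)f(x_i)\big).$$
   - For each step $t$ of round $k$ (inner loop), minimize
   $$\mathcal L_t(w)=\sup_{\phi\in\Phi_t}|T_k(\phi,f_{\theta_t,w})|$$
   over $\Omega_{\theta_t}$ to accuracy $\iota$. Round the solution to $w_t\in\iota\mathbb Z^d$, and set $\theta_{t+1}=\theta_t+\eta w_t$.

**Output:** $\{\theta_t\}_{t<KI}$.

---

**Test rules.** Write $\hat{\mathbb E}$ for the average over $x_1,\dots,x_n$, and $\psi=\psi_{\theta_t}$. We consider three choices of the family $\Phi_t$.

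- *Rule S (signs)* uses the functions $\mathrm{sign}(v^\top\psi)$ with $v\in\iota\mathbb Z^d$ and $\|v\|\le4W$.
- *Rule C (clipped Fisher matrix)* uses the weights $\varpi_\Sigma=\min\{1,\sqrt d/\|\Sigma^{-1/2}\psi\|\}$. Starting from $\iota I_d$, apply the map $\Sigma\mapsto\iota I_d+\hat{\mathbb E}[\varpi_\Sigma\psi\psi^\top]$ a total of $L$ times. With the resulting $\Sigma$, the tests are $\varpi_\Sigma\, y^\top\Sigma^{-1/2}\psi$ for $\|y\|\le\sqrt3$.
- *Rule F (Fisher non-degenerate case)* uses the functions $v^\top\psi$ with $\|v\|\le\mu_F^{-1/2}$, where $\mu_F$ is defined below. It solves the usual NPG normal equations.

## 4 Global Convergence Analysis

We first state the assumptions and analyze the labels. We then bound the error of the update directions, and finally combine the two analyses.

### 4.1 Outer Loop Analysis

**Assumption 1.** For all $\theta,\theta',x$, we have $\|\psi_\theta(x)\|\le G$ and $\|\psi_\theta(x)-\psi_{\theta'}(x)\|\le B\|\theta-\theta'\|$.

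**Assumption 2.** There are $\epsilon_{\rm tr},\epsilon_{\rm fit}\ge0$ such that, for each $\theta$, some $\omega_\theta\in\Omega_\theta$ has a residual $e_\theta=Y_\theta-f_{\theta,\omega_\theta}$ with $\mathbb E_{\nu^*}e_\theta\le\epsilon_{\rm tr}$ and $\|e_\theta\|_\theta\le\epsilon_{\rm fit}$.

**Assumption 3.** There is $\kappa\ge1$ such that $|\mathbb E_{\nu^*}f_{\theta,v}|\le\kappa\|f_{\theta,v}\|_\theta$ for all $\theta$ and $v$.

The proofs use Assumptions 2 and 3 only at the iterates. We also fix $D_0\ge1$ with $D_0\ge\mathbb E_{s\sim d_\rho^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))$.

Assumption 3 holds for every policy class when $\nu^*\le\kappa p\,\nu_{\rm ex}$, which is single-policy concentrability. For an example of Assumption 2, take $\pi_\theta\propto\exp(\theta^\top\varphi)$ with bounded features, in an MDP where $V_\theta(s,a)=v_\theta^\top\varphi(s,a)$ with bounded $v_\theta$. Then $\omega_\theta=Hv_\theta$ gives $e_\theta=0$ and $M=H^2$. This includes tabular softmax policies. Their Fisher matrix and gradient tend to zero near every deterministic policy, so uniform non-degeneracy and gradient domination both fail.

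The hypotheses of Xu and Aggarwal will be called the *non-degenerate setting*. They consist of Assumption 1, $p=0$, and

$$F(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^\top]\succeq\mu_FI_d,\qquad \tfrac12\mathbb E_{\nu^*}e_\theta^2\le\epsilon_{\rm bias}\ \text{ for }\ \omega_\theta=F(\theta)^{-1}\mathbb E_{\nu_\theta}[Y_\theta\psi_\theta].$$

Here $|f_{\theta,v}|\le G\|v\|$ and $\mu_F\|v\|^2\le G\|v\|\,\|f_{\theta,v}\|_\theta$, so Assumption 3 holds with $\kappa=G^2/\mu_F$. We may take $W=\max\{1,GH^2/\mu_F\}$, $M=\kappa H^2$ and $\epsilon_{\rm tr}=\sqrt{2\epsilon_{\rm bias}}$. No bound $\epsilon_{\rm fit}$ will be needed. Their theorem displays $\sqrt{\epsilon_{\rm bias}}$; our factor $\sqrt2$ accounts for the $\frac12$ in their loss.

**Parameters.** The three cases of our main theorem use the following constants. In each case $\Gamma$ bounds the sup norm of the tests.

| Case | Hypotheses | Rule | $\Gamma$ | $d_\Phi$ | $\chi$ | $\beta$ |
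|---|---|---|---|---|---|---|
| (a) | Assumptions 1–3 | S | $1$ | $d$ | $1$ | $\epsilon_{\rm fit}$ |
| (b) | Assumptions 1–3 and $\mathbb E_{\nu_\theta}e_\theta^2\le\epsilon_{\rm fit}^2$ | C | $\sqrt{3d}$ | $d^2$ | $1$ | $4\epsilon_{\rm fit}$ |
| (c) | non-degenerate setting | F | $\sqrt\kappa$ | $d$ | $\sqrt\kappa$ | $0$ |

The *approximation floor* is $\epsilon_{\rm fl}=\epsilon_{\rm tr}+2\kappa\beta$. Fix $\epsilon,c\in(0,1]$ and a number $\epsilon_1$ with $\max\{\epsilon,c\,\epsilon_{\rm fl}\}\le\epsilon_1\le H$. Let $\Xi=2dM\kappa D_0W(1+G)(1+B)/(c\epsilon)$, and set

$$\begin{gathered}L=\lceil C_0\log\Xi\rceil,\qquad \lambda=\frac{c}{C_1\Gamma\chi\kappa HL^2},\qquad \tau=\frac{\lambda}{MH},\qquad K=\Big\lceil\frac{C_1D_0}{\tau\epsilon_1}\Big\rceil,\\ I=\Big\lceil\frac{C_1\tau(1+B)W^2}{\epsilon_1}\Big\rceil,\qquad \eta=\frac\tau I,\qquad n=\Big\lceil\frac{C_1\Gamma\kappa Md_\Phi L^3}{\lambda\epsilon_1}\Big\rceil .\end{gathered}\tag{2}$$

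The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. We first choose $C_1$ large, and then $C_0$ large. The notation $\tilde O$ hides powers of $L$.

The symbol $\vartheta$ denotes any term bounded by $(CC_1L\Xi)^C\sqrt\iota$. All parameters in (2), and their inverses, are at most $(CC_1L\Xi)^C$. Hence a large $C_0$ makes each such term smaller than any fixed inverse power of $C_1L\Xi$. In particular, $\|w_t\|\le2W$, $\|f_{\theta_t,w_t}\|_\infty\le2M$, and every chain has at most $L$ nodes.

The first lemma is the source of the quantum speedup.

**Lemma 2.** *The estimate $\mathrm{Sp}[y]$ uses $O(HL^3)$ queries in expectation, and*

$$|\mathrm{Sp}[y]|\le15M,\qquad |\mathbb E\,\mathrm{Sp}[y]-y|\le\vartheta,\qquad \mathbb E|\mathrm{Sp}[y]|\le18|y|+\vartheta .$$

The next lemma bounds the advantage by the optimality gap, and controls the effect of moving the policy. Write $\delta_\theta(z)=V^*(z)-V_\theta(z)\ge0$.

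**Lemma 3.** *Under Assumption 1, the following hold for all $\theta,\theta',w$.*

1. $\mathbb E_{\nu_\theta}[\delta_\theta(s)+\delta_\theta(s,a)]\le CL\Delta(\theta)+\vartheta$, *and* $\mathbb E_{\nu_\rho^{\pi_\theta}}|Y_\theta|\le CHL\Delta(\theta)+\vartheta$.
2. $q(\theta,\theta+\eta w)\le C\eta HL\big(\mathbb E_{\nu_\rho^{\pi_\theta}}|f_{\theta,w}|+B\eta\|w\|^2\big)+\vartheta$.
3. *If* $\|f\|_\infty\le2M$, *then* $|(Y_{\theta'}-f)\nu_{\theta'}-(Y_\theta-f)\nu_\theta|_1\le6M\,q(\theta,\theta')$.

As a consequence, a chain of near-optimal policies gives nearly unbiased labels with little noise.

**Lemma 4.** *Fix $\theta^0,\dots,\theta^j$ with $j<L$, and $f^0$ with $\|f^0\|_\infty\le2M$. In one scenario, let $x=x(\theta^j)$ and $\Lambda=\mathrm{Base}(\theta^0,f^0)+\sum_{i=1}^j\mathrm{Link}(\theta^{i-1},\theta^i)$. Then $|\Lambda|_1\le CLM$, $|\mathbb E\Lambda-Y_{\theta^j}\nu_{\theta^j}|_1\le\vartheta$, and*

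$$\mathbb E\big|\Lambda-Y_{\theta^j}(x)\mathbf 1_x\big|_1\le C\|Y_{\theta^0}-f^0\|_{\theta^0}+CHL\sum_{i=0}^j\Delta(\theta^i)+\vartheta .\tag{3}$$

These three lemmas are proved in Appendices A–C.

### 4.2 Inner Loop Analysis

From now on, a subscript $t$ stands for $\theta_t$. Let $f_t=f_{\theta_t,w_t}$ and $f_t^*=f_{\theta_t,\omega_{\theta_t}}$, and define

$$E_t=\|f_t-f_t^*\|_t,\qquad \zeta_t=\|e_t\|_t,\qquad R_t=\zeta_t+E_t+HL\Delta_t,\qquad \mathcal P=\sum_{t<KI}q(\theta_t,\theta_{t+1}).$$

A bar denotes the expected average over the steps, as in $\bar E=\frac1{KI}\sum_{t<KI}\mathbb EE_t$. The following is the regret argument of Agarwal et al. (2021).

**Lemma 5.** $\ \bar\Delta\le\epsilon_{\rm tr}+\kappa\bar E+3\epsilon_1/C_1$.

*Proof.* Assumption 1 gives

$$\log\pi_{\theta+\eta w}-\log\pi_\theta\ge\eta f_{\theta,w}-\tfrac12B\eta^2\|w\|^2 .\tag{4}$$

Take $\mathbb E_{\nu^*}$ and sum over the steps. The left side telescopes to at most $D_0$. On the right,

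$$\mathbb E_{\nu^*}f_t=\Delta_t-\mathbb E_{\nu^*}e_t+\mathbb E_{\nu^*}(f_t-f_t^*)\ge\Delta_t-\epsilon_{\rm tr}-\kappa E_t .$$

Thus $\bar\Delta\le\epsilon_{\rm tr}+\kappa\bar E+D_0/(K\tau)+2B\eta W^2$, and (2) finishes the proof. ∎

The next lemma, proved in Appendix D, bounds both the path length and the direction error by $\bar R$.

**Lemma 6.** *In each of the cases (a)–(c),*

$$\mathbb E\mathcal P\le CK\tau HL(\bar R+\epsilon_1),\qquad \kappa\bar E\le2\kappa\beta+\frac C{C_1}\Big(\frac{c\bar R}{\chi HL}+\epsilon_1\Big).$$

### 4.3 Final Result

The quantity $\bar R$ itself contains $\bar E$ and $\bar\Delta$. Its coefficient in Lemma 6 is small enough that Lemmas 5 and 6 can be solved together, which gives our main theorem.

**Theorem 1.** *Let $\epsilon,c\in(0,1]$ and $\mathcal Q=\kappa^2MD_0H^4/(c^2\epsilon)$. Run Algorithm 1 with the parameters (2) and $\epsilon_1=\max\{\epsilon,c\,\epsilon_{\rm fl}\}$. (If this exceeds $H$, output $\theta_0$ instead.) Then*

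$$J_\rho^*-\frac1{KI}\sum_{t<KI}\mathbb E[J_\rho(\theta_t)]\le(1+c)\,\epsilon_{\rm fl}+\epsilon$$

*in each of the following cases.*

- **(a)** *Under Assumptions 1–3, Rule S has $\epsilon_{\rm fl}=\epsilon_{\rm tr}+2\kappa\epsilon_{\rm fit}$ and uses $\tilde O(d\,\mathcal Q)$ queries in expectation.*
- **(b)** *If also $\mathbb E_{\nu_\theta}e_\theta^2\le\epsilon_{\rm fit}^2$, Rule C has $\epsilon_{\rm fl}=\epsilon_{\rm tr}+8\kappa\epsilon_{\rm fit}$ and uses $\tilde O(d^3\mathcal Q)$ queries in expectation. If $M\ge GW$, its expected running time is polynomial in $\Xi$ and $|\mathcal A|$, counting operations on states and evaluations of $r,\pi_\theta,\psi_\theta$ at unit cost.*
- **(c)** *In the non-degenerate setting, Rule F has $\epsilon_{\rm fl}=\sqrt{2\epsilon_{\rm bias}}$ and uses $\tilde O(d\kappa^2\mathcal Q)$ queries in expectation.*

The proof is in Appendix E. Parts (a) and (b) are the main results, and their floor is zero in the examples of Section 4.1. Part (c) is included for comparison with the $\tilde O(\epsilon^{-1.5})$ bound of Xu and Aggarwal. In view of Naskar et al. (2026), it is informative when its hypotheses hold along the iterates but not on all of $\mathbb R^d$.

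The approximation errors need not be known.

**Corollary 1.** *In cases (a) and (b), without knowing $\epsilon_{\rm tr}$ or $\epsilon_{\rm fit}$, one can output a single $\theta$ with $\Delta(\theta)\le(1+c)\epsilon_{\rm fl}+\epsilon$ with probability at least $1-\delta$. The worst-case number of queries is at most $\tilde O(c^{-2}\log^2(2/\delta))$ times the bound in Theorem 1.*

Finally, for fixed $\gamma$, the bound in (a) is optimal in both $d$ and $\epsilon$ up to logarithms. The proof is in Appendix F.

**Theorem 2.** *Let $d\ge1$, $\gamma\ge1/2$ and $\epsilon\le1/32$. There is a family of MDPs and oracles satisfying (1) and Assumptions 1–3 with*

$$\epsilon_{\rm tr}=\epsilon_{\rm fit}=0,\qquad G=B=D_0=\kappa=1,\qquad M=H^2,\qquad W=H^2\sqrt d,$$

*for which the following holds. Any quantum algorithm whose output policy has expected gap at most $\epsilon$ on every member makes $\Omega(dH/\epsilon)$ expected queries on some member. Any such classical algorithm needs $\Omega(dH^2/\epsilon^2)$ samples.*

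## 5 Conclusion

Quantum access gives a full quadratic speedup in accuracy for policy optimization with general smooth parameterizations, and Fisher non-degeneracy is not needed for it. Several questions remain. Rule S is not time-efficient, and Rule C pays a factor $d^2$ in queries for its efficiency. The inner loop makes order $\epsilon^{-2}$ query-free updates in total, and our upper and lower bounds differ in their dependence on $H$. We also do not know whether the rate $1/\epsilon$ survives when only the transfer error of the exploratory regression is small.

## A Proof of Lemma 2

Let $\mu=\mathbb EX$. Since $\gamma^N\le\iota$, we have $|3M\mu-y|\le2M\iota$. Let $Z=\mathrm{Sp}[y]/(3M)$, so that $|Z|\le5$. Level $j$ is chosen with probability $2^{-j}$ and costs $O(2^jLN)$ queries. The expected cost is therefore $O(L^2N)=O(HL^3)$.

If the call that produces $\hat\mu_i$ succeeds, then $|\mu_i-\mu|\le\frac32 2^{-i}$. Moreover, $\mu_i=0$ whenever $|\mu|\le2^{-i-1}$. Hence, if both calls at level $j$ succeed, then $2^j|\mu_j-\mu_{j-1}|\le9/2$ and no clipping occurs.

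Always $\mu_0=0$, so the unclipped output has mean $\mathbb E\mu_L$, which is within $4\iota$ of $\mu$. Clipping changes the mean by at most $\sum_j2^{-j}\cdot2\iota\cdot2^{j+1}=4L\iota$. This proves the bias bound.

When both calls succeed, $Z\ne0$ requires $2^{-j}<2|\mu|$. Such levels have total probability at most $4|\mu|$. Therefore $\mathbb E|Z|\le18|\mu|+10\iota$. ∎

## B Proof of Lemma 3

**A restart inequality.** Fix $\theta$ and an auxiliary reward $r'$ with values in $[0,2H]$. Let $U(s)$ be its discounted value under $\pi_\theta$, and put $U(s,a)=\gamma\sum_{s'}P(s'|s,a)U(s')$. Let $r'_h$ be the expected auxiliary reward at time $h$ when starting from $\rho$. Splitting the sum at $h=N$ gives

$$\mathbb E_{d_\rho^{\pi_\theta}}U=\frac1H\sum_{h\ge0}(h+1)\gamma^hr'_h\le\frac NH\,\mathbb E_\rho U+2H(N+H)\gamma^N\le2L\,\mathbb E_\rho U+\vartheta .$$

Also $\mathbb E_{a\sim\pi_\theta}U(s,a)\le U(s)$. By (1), $p\,\mathbb E_{\nu_{\rm ex}}[U(s)+U(s,a)]\le2\mathbb E_\rho U$. Hence

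$$\mathbb E_{\nu_\theta}[U(s)+U(s,a)]\le CL\,\mathbb E_\rho U+\vartheta .\tag{5}$$

**Part 1.** Take $r'(s,a)=V^*(s)-V^*(s,a)$. Telescoping gives $U=\delta_\theta$ at all starts, and $\mathbb E_\rho U=\Delta(\theta)$. Thus (5) is the first claim.

The advantage has mean zero under $\pi_\theta(\cdot|s)$, and it is at most $\delta_\theta(s)$ because $V_\theta(s,a)\le V^*(s)$. Its mean absolute value is therefore at most $2\delta_\theta(s)$. Since $\nu_\rho^{\pi_\theta}\le2\nu_\theta$, the second claim follows from the first.

**Part 2.** Let $\pi,\pi'$ be the action distributions of two policies at one history. The clocks select $a$ for both with probability

$$\frac1{\sum_b\max\{\pi_b/\pi_a,\ \pi'_b/\pi'_a\}}\ge\frac{\min\{\pi_a,\pi'_a\}}{\sum_b\max\{\pi_b,\pi'_b\}}.$$

Put $v=|\pi-\pi'|_1/2$. Summing over $a$ shows that the choices agree with probability at least $(1-v)/(1+v)\ge1-|\pi-\pi'|_1$.

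Now let $\theta'=\theta+\eta w$ and $r'(s,a)=|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)|_1$. The clocks at a history are independent of the event that the run of $\pi_\theta$ reaches it. A union bound along that run shows that the two runs from $z$ differ with probability at most $U(z)$.

The records can differ only if the first runs differ, or if the runs from one of the two starts given by $x(\theta)$ differ. By (5),

$$q(\theta,\theta')\le CL\,\mathbb E_\rho U+\vartheta=CHL\,\mathbb E_{d_\rho^{\pi_\theta}}r'+\vartheta .$$

Finally, (4) and the inequality $1-v\le-\log v$ give

$$r'(s,\cdot)=2\,\mathbb E_{a\sim\pi_\theta}(1-\pi_{\theta'}/\pi_\theta)_+\le2\eta\,\mathbb E_{a\sim\pi_\theta}|f_{\theta,w}|+B\eta^2\|w\|^2 .$$

**The first disagreement.** For arbitrary $\theta,\theta'$, extend their runs from $z$ forever. Let $\sigma\le\infty$ be the first time they differ, at state $\bar s$ with actions $\bar a$ and $\bar a'$. Terms with $\gamma^\infty$ are zero. Given the extended runs, the stopped runs differ with probability $\gamma^\sigma$.

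Let $V_{\rm pre}$ be the expected discounted reward collected before time $\sigma$, which is common to both runs. The successors at time $\sigma$ and the subtrees below them are independent of the past. Therefore

$$V_\theta(z)=V_{\rm pre}+\mathbb E[\gamma^\sigma V_\theta(\bar s,\bar a)],\qquad V_{\theta'}(z)=V_{\rm pre}+\mathbb E[\gamma^\sigma V_{\theta'}(\bar s,\bar a')].\tag{6}$$

An agent can draw the clocks privately, take the common action before time $\sigma$, and follow $\pi^*$ from then on. Thus $V_{\rm pre}+\mathbb E[\gamma^\sigma V^*(\bar s)]\le V^*(z)$. Both action values in (6) are at most $V^*(\bar s)$, so their distance is at most the sum of their distances to $V^*(\bar s)$. Consequently,

$$\mathbb E\big[\gamma^\sigma|V_{\theta'}(\bar s,\bar a')-V_\theta(\bar s,\bar a)|\big]\le\delta_\theta(z)+\delta_{\theta'}(z).\tag{7}$$

**Part 3.** The vector to be bounded is the expectation of

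$$(Y_{\theta'}-f)(x')\,\mathbf 1_{x'}-(Y_\theta-f)(x)\,\mathbf 1_x,\qquad x=x(\theta),\quad x'=x(\theta').$$

Condition on $(x,x')$. If $x\ne x'$, the records differ and the norm is at most $6M$.

Suppose $x=x'$. By (6), $|V_{\theta'}(z)-V_\theta(z)|$ is at most $H$ times the probability that the runs from $z$ differ. So the norm is at most $2H^2\le2M$ times the conditional probability that the records differ. Taking expectations finishes the proof. ∎

## C Proof of Lemma 4

Let $\mathsf Y(\theta)=Y_\theta(x(\theta))\mathbf 1_{x(\theta)}$ be the ideal label, so that $\mathbb E\,\mathsf Y(\theta)=Y_\theta\nu_\theta$. By Lemma 2, each base or link has norm at most $30M$.

By the same lemma, $\mathrm{Base}(\theta^0,f^0)-\mathsf Y(\theta^0)$ has a mean of norm at most $\vartheta$. Its expected norm is at most $19\|Y_{\theta^0}-f^0\|_{\theta^0}+\vartheta$.

Consider $\mathrm{Link}(\theta,\theta')$ and condition on $(x,x')$, which is independent of the second tree. The conditional mean is within $\vartheta$ of $\mathsf Y(\theta')-\mathsf Y(\theta)$. This follows from Lemma 2 when $x\neq x'$, and from Lemma 2 and (6) when $x=x'$. We next bound the expected norm.

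- The event $x\ne x'$ occurs only in non-exploratory scenarios. Its contribution is at most
$$18\,\mathbb E_{\nu_\rho^{\pi_\theta}}|Y_\theta|+18\,\mathbb E_{\nu_\rho^{\pi_{\theta'}}}|Y_{\theta'}|+\vartheta .$$
- If $x=x'=(s,a)$, then by (7) the conditional expected norm is at most
$$18H\big(\delta_\theta(s)+\delta_\theta(s,a)+\delta_{\theta'}(s)+\delta_{\theta'}(s,a)\big)+\vartheta .$$
We regard the $\theta$ terms as functions of $x\sim\nu_\theta$ and the $\theta'$ terms as functions of $x'\sim\nu_{\theta'}$, and then drop the indicator of $x=x'$.

Lemma 3(1) now gives

$$\mathbb E|\mathrm{Link}(\theta,\theta')|_1\le CHL\big(\Delta(\theta)+\Delta(\theta')\big)+\vartheta .$$

By Jensen's inequality, the same bound holds for $\mathbb E|\mathsf Y(\theta')-\mathsf Y(\theta)|_1$. The lemma follows from the identity

$$\Lambda-\mathsf Y(\theta^j)=\mathrm{Base}(\theta^0,f^0)-\mathsf Y(\theta^0)+\sum_{i=1}^j\big[\mathrm{Link}(\theta^{i-1},\theta^i)-\mathsf Y(\theta^i)+\mathsf Y(\theta^{i-1})\big].\qquad∎$$

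## D Proof of Lemma 6

### D.1 Uniform Concentration

The iterates depend on the scenarios, so we need bounds that hold for all possible chains at once. The iterates lie in

$$\Theta_\iota=\{\theta\in\theta_0+\eta\iota\mathbb Z^d:\|\theta-\theta_0\|\le1/\iota\},$$

which has at most $e^{CdL}$ elements. Define two classes of functions:

- $\mathcal F$ contains all $f_{\theta,w}$ with $\theta\in\Theta_\iota$, $\|w\|\le2W$ and $\|f_{\theta,w}\|_\infty\le2M$.
- $\Phi$ contains, for every $\theta\in\Theta_\iota$, all tests of Rule S and all tests that the rule in use can produce.

Both classes contain $\iota$-nets in the sup norm of size $e^{Cd_\Phi L}$. For signs, we count lattice points. For linear functions, we take a net of the coefficient vector. A test of Rule C is the inner product of $y$ with the projection of $\Sigma^{-1/2}\psi_\theta$ onto the ball of radius $\sqrt d$. It is therefore $\sqrt d$-Lipschitz in $y$ and $\sqrt3G$-Lipschitz in the matrix $\Sigma^{-1/2}$, whose norm is at most $\iota^{-1/2}$.

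We use the following consequence of Bernstein's inequality. If $X_1,\dots,X_n$ are i.i.d., $|X_i|\le X_{\max}$ and $\lambda'\in(0,1]$, then with probability at least $1-2e^{-D}$,

$$\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|\le\lambda'\,\mathbb E|X_1|+\frac{2X_{\max}D}{\lambda'n}.\tag{8}$$

The law of a call to $\mathrm{Sp}$ depends only on its classical input. For the analysis, we may therefore generate its output from that input and an independent uniform seed. Draw in advance all the trees, and two seeds for each pair of a scenario and a node.

Now fix a round $k$, values in $\Theta_\iota$ for the anchor parameters on its chain, and a lattice direction for its base. There are at most $e^{CdL^2}$ such choices. For each one, the resulting pairs $(\Lambda_i,x_i)$ are i.i.d. and satisfy Lemma 4.

Take $D=Cd_\Phi L^2$, and apply (8) with a union bound over these choices and the two nets. We obtain an event $\mathcal G$ of probability at least $1-\iota$ on which the following hold. In every round $k\ge1$, let $u$ be the anchor of $(0,k)$, and let $S_k$ be the right side of (3) for the realized chain. Then for all $\phi\in\Phi$ and $f\in\mathcal F$,

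$$\big|T_k(\phi,f)-\mathbb E_{\nu_u}[\phi\,(Y_u-f)]\big|\le\Gamma\lambda\big(\|Y_u-f\|_u+S_k\big)+\frac{C\Gamma LMD}{\lambda n}+\vartheta,\tag{9}$$

$$\mathbb E_{\nu_u}\phi^2\le2\hat{\mathbb E}\phi^2+C\Gamma^2D/n+\vartheta\le2\hat{\mathbb E}\phi^2+1 .\tag{10}$$

Moreover, for all $\theta,\theta'\in\Theta_\iota$,

$$\#\{\text{scenarios whose records at }\theta\text{ and }\theta'\text{ differ}\}\le2n\,q(\theta,\theta')+2D .\tag{11}$$

These three bounds use $\lambda'=\lambda$, $\frac12$ and $1$, respectively.

### D.2 The Clipped Fisher Matrix

We claim that Rule C satisfies

$$\sup_{\phi\in\Phi_t}\hat{\mathbb E}\phi^2\le6,\qquad \hat{\mathbb E}|g|\le\sup_{\phi\in\Phi_t}\hat{\mathbb E}[\phi g]+\sqrt{3\iota}\,\|v\|\quad\text{for every }g=v^\top\psi.\tag{12}$$

Let $\Sigma^+=\iota I_d+\hat{\mathbb E}[\varpi_\Sigma\psi\psi^\top]$. This map is monotone in the semidefinite order, and $(a\Sigma)^+\preceq\sqrt a\,\Sigma^+$ for $a\ge1$. Initially $\Sigma\preceq\Sigma^+\preceq a\Sigma$ with $a=1+G^2/\iota$. Each iteration preserves this relation with $a$ replaced by $\sqrt a$. The final matrix therefore satisfies $\Sigma\preceq\Sigma^+\preceq2\Sigma$. Since $\varpi_\Sigma\le1$, every test has $\hat{\mathbb E}\phi^2\le2\|y\|^2\le6$.

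Pointwise, $1/\varpi_\Sigma\le1+\varpi_\Sigma\|\Sigma^{-1/2}\psi\|^2/d$. Hence $\hat{\mathbb E}[1/\varpi_\Sigma]\le1+\mathrm{tr}(\Sigma^{-1}\Sigma^+)/d\le3$.

For $v\ne0$, put $m=(v^\top\Sigma^+v)^{1/2}\ge\sqrt\iota\,\|v\|$. Cauchy–Schwarz gives $\hat{\mathbb E}|g|\le\sqrt3\,m$. The function $\phi=\sqrt3\,\varpi_\Sigma g/m$ belongs to $\Phi_t$ because $\Sigma\preceq\Sigma^+$. It satisfies

$$\hat{\mathbb E}[\phi g]=\sqrt3\,(m^2-\iota\|v\|^2)/m\ge\sqrt3\,m-\sqrt{3\iota}\,\|v\| .$$

This proves (12).

### D.3 The Error of One Direction

Work on $\mathcal G$, and fix a step $t$ of a round $k\ge1$. Put $q_t=q(\theta_u,\theta_t)$ and

$$\xi_t=\Gamma\lambda(\zeta_t+E_t+S_k)+12\Gamma Mq_t+\frac{C\Gamma LMD}{\lambda n}+\vartheta .$$

By (9) and Lemma 3(3), for $f\in\{f_t,f_t^*\}$ and all $\phi\in\Phi$,

$$\big|T_k(\phi,f)-\mathbb E_{\nu_t}[\phi\,(Y_t-f)]\big|\le\xi_t .$$

Let $g=f_t-f_t^*$ and $\beta_t=\sup_{\phi\in\Phi_t}|\mathbb E_{\nu_t}[\phi e_t]|$. The choice of $w_t$ gives $\mathcal L_t(w_t)\le\mathcal L_t(\omega_{\theta_t})+\vartheta\le\beta_t+\xi_t+\vartheta$. Also $T_k(\phi,f_t^*)-T_k(\phi,f_t)=\hat{\mathbb E}[\phi g]$. Therefore

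$$\big|\hat{\mathbb E}[\phi g]-\mathbb E_{\nu_t}[\phi g]\big|\le2\xi_t\quad(\phi\in\Phi),\qquad \big|\hat{\mathbb E}[\phi g]\big|\le2\beta_t+2\xi_t+\vartheta\quad(\phi\in\Phi_t).\tag{13}$$

Round the coefficient vector of $g$ to $\iota\mathbb Z^d$, and let $\phi_0\in\Phi$ be the corresponding sign test. Then $\phi_0g\ge|g|-\vartheta$ pointwise, so $E_t\le\hat{\mathbb E}[\phi_0g]+2\xi_t+\vartheta$. We now treat the three rules.

- *Rule S.* Here $\phi_0\in\Phi_t$, so (13) gives $E_t\le2\beta_t+4\xi_t+\vartheta$. Also $\beta_t\le\zeta_t\le\beta$.
- *Rule C.* Since $\hat{\mathbb E}[\phi_0g]\le\hat{\mathbb E}|g|$, the same bound on $E_t$ follows from (12) and (13). To bound $\beta_t$, split $\nu_t$ into $\min\{\nu_t,\nu_u\}$ and a remainder, whose mass is at most $q_t$. Apply Cauchy–Schwarz to the first part, using (10) and (12). This gives $\beta_t\le\sqrt{13}\,\epsilon_{\rm fit}+2\Gamma Mq_t\le\beta+\xi_t$.
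- *Rule F.* If $g\ne0$, the test $\phi=g/(\mathbb E_{\nu_t}g^2)^{1/2}$ lies in $\Phi_t$ and satisfies $E_t\le\mathbb E_{\nu_t}[\phi g]$. So (13) again gives the same bound. The normal equations give $\beta_t=0$.

In all cases,

$$E_t\le2\beta+6\xi_t+\vartheta\quad\text{on }\mathcal G.\tag{14}$$

### D.4 Averaging over the Steps

Since $\nu_\rho^{\pi_{\theta_t}}\le2\nu_t$, Lemma 3(1) gives

$$\mathbb E_{\nu_\rho^{\pi_{\theta_t}}}|f_t|\le2(\zeta_t+E_t)+CHL\Delta_t+\vartheta\le CR_t+\vartheta .$$

Sum Lemma 3(2) over the steps, and use $B\eta W^2\le\epsilon_1$ and $K\tau\epsilon_1\ge1$. This proves the bound on $\mathbb E\mathcal P$.

The anchor of $(0,k)$ lies in round $k-1$. By the triangle inequality, $q_t$ is at most the part of $\mathcal P$ from rounds $k-1$ and $k$. So the average of $q_t$ is at most $2\mathcal P/K$. As $\tau=\lambda/(MH)$, the expected average of $Mq_t$ is at most $C\lambda L(\bar R+\epsilon_1)$.

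Next, $S_k\le C\sum_{u'}R_{u'}+\vartheta$, where $u'$ ranges over the anchors on the chain. A node $(j,b)$ is on the chain for at most $2^j$ rounds. Its anchor $u'$ is drawn uniformly from a block of $2^jI$ steps that are already complete. Thus

$$2^j\,\mathbb ER_{u'}=\frac1I\sum_{t\in\text{block}}\mathbb ER_t .$$

The blocks of one level are disjoint, and there are at most $L$ levels. Hence $\frac1K\sum_k\mathbb ES_k\le CL\bar R+\vartheta$.

In round $0$, and outside $\mathcal G$, we use $E_t\le3M$. Averaging (14) now yields

$$\bar E\le2\beta+C\Gamma\lambda L(\bar R+\epsilon_1)+\frac{C\Gamma LMD}{\lambda n}+\frac{3M}K+\vartheta .$$

By (2), $\kappa\Gamma\lambda L=c/(C_1\chi HL)$, and each of the last three terms is at most $C\epsilon_1/(C_1\kappa)$. ∎

## E Proofs of Theorem 1 and Corollary 1

If $c\,\epsilon_{\rm fl}>H$, then $\theta_0$ meets the bound because $\Delta\le H$. Otherwise, consider any $\epsilon_1$ allowed in (2).

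**Accuracy.** In cases (a) and (b), $\zeta_t\le\beta$. In case (c),

$$\|f_t^*\|_t\le\big\|F(\theta_t)^{-1/2}\,\mathbb E_{\nu_t}[Y_t\psi_t]\big\|\le\sqrt\kappa\,\|Y_t\|_t ,$$

and Lemma 3(1) bounds $\|Y_t\|_t$ because $p=0$. So in all cases, $\zeta_t\le\beta+C\chi HL\Delta_t+\vartheta$.

Let $\mathcal V=\epsilon_{\rm tr}+\kappa\bar E+3\epsilon_1/C_1$. Then $\bar E\le\mathcal V$, and $\bar\Delta\le\mathcal V$ by Lemma 5. Hence $\bar R\le C\chi HL(\mathcal V+\beta)$. Substitute this into Lemma 6, and use $c\beta\le c\,\epsilon_{\rm fl}\le\epsilon_1$:

$$\mathcal V-\epsilon_{\rm fl}\le\frac C{C_1}\big(c\mathcal V+c\beta+\epsilon_1\big)\le\frac C{C_1}\big((\mathcal V-\epsilon_{\rm fl})_++3\epsilon_1\big).$$

For $C_1\ge4C$, this gives $\bar\Delta\le\mathcal V\le\epsilon_{\rm fl}+\epsilon_1$, which proves the accuracy claim.

It also gives $\bar R\le C\chi HL\epsilon_1/c$. Since $K\tau\le2C_1D_0/\epsilon_1$, Lemma 6 implies

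$$\mathbb E\mathcal P=O(\chi D_0H^2L^2/c).\tag{15}$$

**Queries.** Call a pair of a scenario and a node *active* if the node stores a base, or if the two records compared by its link differ. Apart from the $n$ initial draws, only active pairs make queries. Let $\mathcal N$ be their number. There are at most $2K$ nodes, of which at most $L$ store bases. In particular, $\mathcal N\le2nK$ always.

The anchors of $(j,b)$ and of its parent both lie in rounds $(b-3)2^j,\dots,b2^j-1$. For fixed $j$, each step belongs to at most three such windows. So the $q$-lengths of all links sum to at most $3L\mathcal P$. By (11), on $\mathcal G$,

$$\mathcal N\le nL+6nL\mathcal P+4KD .$$

The complement of $\mathcal G$ adds only $\vartheta$ to $\mathbb E\mathcal N$.

Each active pair makes at most two fresh calls to $\mathrm{Sp}$, each with conditional expected cost $O(HL^3)$. It also samples at most $3\ell_{\max}$ successors, where $\ell_{\max}$ is the largest depth among the at most $2n$ trees. Since $\mathbb E(\ell_{\max}-N)_+\le2nH\iota$, we have $\mathbb E[\ell_{\max}\mathcal N]\le N\,\mathbb E\mathcal N+\vartheta$.

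By (15) and (2), the expected number of queries is

$$\tilde O\Big(\frac{n\chi D_0H^3}{c}+HKd_\Phi\Big)=\tilde O\big(d_\Phi\Gamma^2\chi^2\,\mathcal Q\big).$$

The table in Section 4.1 gives the three stated bounds.

**Running time.** For Rule C, $\mathcal L_t$ is the Euclidean norm of an explicit affine function of $w$. If $M\ge GW$, then $\Omega_\theta$ is a ball. Each step therefore consists of $L$ matrix iterations and one least-squares problem over a ball. Each $\Lambda_i$ has $O(L)$ nonzero entries, and $n$, $K$ and $I$ are polynomial in $\Xi$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The algorithm depends on $\epsilon_{\rm fl}$ only through $\epsilon_1$. Run it $O(c^{-1}\log(2/\delta))$ times for each value $\epsilon_1=2^j\epsilon\le H$, $j\ge0$. Abort any run that exceeds $4/c$ times the query bound of Theorem 1. The candidates are $\theta_0$ and one uniformly random iterate from each completed run.

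Put $a=\max\{\epsilon,c\,\epsilon_{\rm fl}\}$. If $2a>H$, then $\Delta(\theta_0)\le2a$. Otherwise some tried value of $\epsilon_1$ lies in $[a,2a]$. By Markov's inequality, a run with this value completes and gives a gap of at most $(1+c)(\epsilon_{\rm fl}+2a)$ with probability at least $\frac c{1+c}-\frac c4\ge\frac c4$.

Use Lemma 1 to estimate the value of every candidate to accuracy $\epsilon$, at a cost of $\tilde O(H^2\epsilon^{-1}\log(2/\delta))$ each, and return the best. With probability at least $1-\delta$, its gap is at most $(1+5c)\epsilon_{\rm fl}+6\epsilon$. Rescaling $c$ and $\epsilon$ finishes the proof. ∎

## F Proof of Theorem 2

**The family.** The states are $1,\dots,d$ and two absorbing states $\oplus$ and $\ominus$. The actions are $\pm1$. The reward is $1$ at $\oplus$ and $0$ elsewhere. Let $\alpha=16\epsilon/(\gamma H)\le1/2$. For $b\in\{\pm1\}^d$, set

$$P_b(\oplus|i,a)=\frac{1+\alpha ab_i}2=1-P_b(\ominus|i,a).$$

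Take $\rho(i)=1/(2d)$ and $\rho(\oplus)=\rho(\ominus)=1/4$. Let $p=1/2$, and let $\nu_{\rm ex}$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Then (1) holds.

Let $\pi_\theta(a|i)=1/(1+e^{-a\theta_i})$, with uniform actions at the absorbing states, and start from $\theta=0$. The score at $(i,a)$ is $a\,\pi_\theta(-a|i)$ times the $i$-th unit vector, and it vanishes at the absorbing states. Moreover,

$$Y_\theta(i,a)=\gamma H^2\alpha\,ab_i\,\pi_\theta(-a|i).$$

So $\omega_\theta=\gamma H^2\alpha b$ has zero residual. Also $\nu^*(i,a)\le(1-\gamma)/(2d)\le1/(4d)\le\nu_\theta(i,a)$. The assumptions thus hold with the stated constants.

**Reduction to guessing $b$.** A policy $\pi$ has gap $\frac{8\epsilon}d\sum_i\pi(-b_i|i)$. Suppose an algorithm has expected gap at most $\epsilon$ and makes at most $T$ expected queries on every member. Stop it after $8T$ queries, and guess each $b_i$ by sampling from its output policy at state $i$.

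By Markov's inequality, the error probability, averaged over $i$ and uniform $b$, is at most $\frac18+\frac18=\frac14$. Let $b^i$ be $b$ with coordinate $i$ flipped. Let $\varepsilon_{b,i}$ be the mean of the error probabilities for coordinate $i$ under $b$ and under $b^i$. The average of $\varepsilon_{b,i}$ over $b$ and $i$ is then at most $1/4$.

**Quantum bound.** We use the adversary method of Ambainis (2002). Controlled on $(s,a)$, let the oracle $\mathcal U_b$ first apply a fixed permutation that sends $|0\rangle$ to $|\oplus\rangle$. It then rotates the plane spanned by $|\oplus\rangle$ and $|\ominus\rangle$ by the angle $\arccos\sqrt{P_b(\oplus|s,a)}$. The other oracles do not depend on $b$.

Let $\mathsf P_i$ be the projector onto query state $i$. The angles for $b$ and $b^i$ differ only at state $i$, and there by $\arcsin\alpha\le2\alpha$. Hence $\mathcal U_b^\dagger\mathcal U_{b^i}-\mathrm{Id}$ is supported on the range of $\mathsf P_i$ and has norm at most $2\alpha$. The same holds for inverse and controlled queries.

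Defer all measurements, and let $|\varphi_b\rangle$ be the state of the algorithm. Define

$$\Psi=\mathbb E_b\sum_i|\langle\varphi_b|\varphi_{b^i}\rangle| .$$

Initially $\Psi=d$. Operations that do not depend on $b$ preserve $\Psi$, and one query to $\mathcal U_b$ changes it by at most

$$2\alpha\,\mathbb E_b\sum_i\|\mathsf P_i\varphi_b\|\,\|\mathsf P_i\varphi_{b^i}\|\le2\alpha\,\mathbb E_b\sum_i\|\mathsf P_i\varphi_b\|^2\le2\alpha .$$

At the end, the formula for the trace distance between pure states gives $|\langle\varphi_b|\varphi_{b^i}\rangle|\le2\sqrt{\varepsilon_{b,i}(1-\varepsilon_{b,i})}$. By concavity, $\Psi\le\sqrt3\,d/2$. Therefore $16\alpha T\ge(1-\sqrt3/2)\,d$, which gives $T=\Omega(dH/\epsilon)$.

**Classical bound.** By the chain rule, the KL divergence between the transcripts under $b$ and $b^i$ is at most $C\alpha^2$ times the expected number of samples at state $i$ under $b$. By the inequalities of Pinsker and Jensen, the total variation distance between the transcripts, averaged over $b$ and $i$, is at most $C\alpha\sqrt{T/d}$. It is also at least the average of $1-2\varepsilon_{b,i}$, which is at least $1/2$. Hence $T=\Omega(d/\alpha^2)=\Omega(dH^2/\epsilon^2)$. ∎
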